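# An Erdős–Volkmann Theorem for Nearly Convex Sets and Fenchel Duality on Irreducible Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study near convexity on Riemannian manifolds in which any two points are joined by a unique geodesic, depending smoothly on them. When the manifold has dimension at least two and irreducible holonomy, we prove that a dense nearly convex set containing a compact set of positive Hausdorff dimension is the whole manifold. This fails on all other Hadamard manifolds of positive dimension, in particular on Euclidean spaces. As a consequence, the interiority hypotheses in Fenchel's duality theorem for nearly convex functions can be replaced by one-sided bounds on compact sets of positive dimension. Here the relative interiors of the closures of the domains must intersect and be manifolds of the above kind, and for the dual formula the closed problem must have a solution.

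**Key Words.** Nearly convex functions, Fenchel duality, Hausdorff dimension, holonomy, projection theorems.

## 1 Introduction and Preliminaries

A set is nearly convex if it is stable under convex combinations with one fixed weight (cf. Refs. 1-2). Boţ, Grad and Wanka (Ref. 3) proved Fenchel's duality theorem on $\mathbb R^n$ for a nearly convex $f$ and a nearly concave $g$, assuming that $\mathrm{epi}(f)$ and $\mathrm{hyp}(g)$ have nonempty relative interiors. In related work (Refs. 4-5) such interior points are built into the definitions. One is led to ask how large a nearly convex set must be in order to have interior points. Positive measure is enough (Refs. 1, 6), and so is, for midconvex sets, the presence of a continuum lying in no hyperplane (Ref. 7). Large Hausdorff dimension is not enough, as Example 1.1 recalls.

We show that curvature changes the answer completely. On an irreducible manifold of dimension at least two, any positive Hausdorff dimension suffices, and we determine exactly which compact sets force a dense nearly convex set to be the whole space. For instance, a real-valued midconvex function on the hyperbolic plane is continuous and convex once it is bounded above on a middle-thirds Cantor set in a single geodesic.

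The closest results known to us concern algebraic structures. Answering a question of Erdős and Volkmann (Ref. 8), Edgar and Miller (Ref. 9) and Bourgain (Ref. 10) showed that $\mathbb R$ has no Borel subring of intermediate dimension. De Saxcé (Ref. 11) proved the analogue for dense subgroups of simple Lie groups. Gains of dimension under nonlinear maps are obtained in Refs. 12-13. In our setting there is no group or ring, and the metric is merely smooth. Section 2 recovers addition and multiplication, approximately, from holonomy and curvature. Section 3 shows that approximate operations suffice, using He's extension (Ref. 14) of Bourgain's projection theorem (Ref. 15). Section 4 is devoted to duality.

A *convex manifold* is a $C^\infty$ Riemannian manifold $M$ without boundary in which any $x,y$ are joined by exactly one geodesic $\gamma_{xy}:[0,1]\to M$, and $\gamma_{xy}(t)$ is smooth in $(x,y,t)$. Examples are Hadamard manifolds, open hemispheres and small balls in any Riemannian manifold. The map $\exp_x$ is then a diffeomorphism from its star-shaped domain onto $M$, with inverse $\log_x$.

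We call $M$ *irreducible* if its dimension is **at least two** and its holonomy group acts irreducibly on a tangent space. Hyperbolic spaces are irreducible, and so is the symmetric space of positive definite $k\times k$ matrices of determinant one, $k\ge2$. We write $\dim$ for Hausdorff dimension and $\delta_S$ for the indicator function of $S$. Standard facts on holonomy and on dimension are taken from Refs. 16 and 17.

From now on $M$ is a convex manifold. For $\alpha\in(0,1)$ put
$$m(x,y)=\exp_y(\alpha\log_y x),$$
which is $\alpha x+(1-\alpha)y$ in Euclidean space. In each variable separately, $m$ is a diffeomorphism onto an open set. A set $S$ is *nearly convex* with constant $\alpha$ if $m(S\times S)\subseteq S$. A proper function $f:M\to\mathbb R\cup\{+\infty\}$ is *nearly convex* if, for some $\alpha$,
$$f(m(x,y))\le\alpha f(x)+(1-\alpha)f(y)\qquad\forall x,y\in M.$$
A function $g$ is *nearly concave* if $-g$ is nearly convex. The closure of a nearly convex set is geodesically convex. Hence the lower semicontinuous envelope $\bar f$ is convex and the upper semicontinuous envelope $\bar g$ is concave.

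For a nonempty closed convex set $C$, let $\mathrm{ri}(C)$ be the union of the embedded submanifolds of maximal dimension contained in $C$.

**Lemma 1.1.** (see Ref. 18, Theorem 1.6) The set $\mathrm{ri}(C)$ is an embedded totally geodesic submanifold, open and dense in $C$.

Since $y\mapsto\gamma_{xy}(t)$ is a diffeomorphism onto an open set for $0<t\le 1$, one has
$$\gamma_{xy}(t)\in\mathrm{ri}(C)\qquad\forall x\in C,\ y\in\mathrm{ri}(C),\ t\in(0,1].\tag{1}$$
In particular $\mathrm{ri}(C)$ is itself a convex manifold. We write $N_f=\mathrm{ri}(\mathrm{cl}(\mathrm{dom}(f)))$. The next lemma adapts the argument of Bernstein and Doetsch (Ref. 19).

**Lemma 1.2.** Let $f$ be proper, nearly convex and bounded above on a nonempty open subset of $N_f$. Then $f|_{N_f}$ is finite and continuous, $f=\bar f$ on $N_f$, and $\bar f$ is proper.

*Proof.* We may assume that $N_f$ is not a point. Let $f\le c$ on the open subset $U$. Given $z\in N_f$, take a nonconstant geodesic $\gamma$ in $N_f$ with $\gamma(0)=z$ and $\gamma(1)\in U$. For large $k$ put $a_k=\gamma(-\alpha^k/(1-\alpha^k))$. If $(a,z')\in N_f^2$ is close to $(a_k,z)$, then $\exp_a(\alpha^{-k}\log_az')\in U$, whence
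$$f(z')\le\alpha^kc+(1-\alpha^k)f(a).$$
As $\mathrm{dom}(f)\cap N_f$ is dense in $N_f$, the function $f$ is locally bounded above on $N_f$. Letting $a\to a_k$, we may replace $f(a)$ by $\bar f(a_k)$, which is therefore finite. So the convex function $\bar f\circ\gamma$ is finite and continuous near $0$. Letting $k\to\infty$ gives $f(z)\le\bar f(z)$ and $\limsup_{z'\to z}f(z')\le\bar f(z)$, with $z'\in N_f$. This proves the first two assertions. The third follows from (1) and the convexity of $\bar f$. $\square$

**Example 1.1.** By Ref. 8, $\mathbb R$ has Borel subgroups $G$ of every dimension in $(0,1)$. The group $X=(\bigcup_k2^{-k}G)\times\mathbb R^{n-1}$ is dense and midconvex, and its dimension can be arbitrarily close to $n$. For $z\notin X$, $f=\delta_X$ and $g=-\delta_{X+z}$, one has $\inf(f-g)=+\infty$, while the Fenchel dual has value $0$.

Call a set $K$ *thick* if it is compact and some Cartesian power $K^L$ has positive dimension. Every Borel set of positive dimension contains a thick set. Our main result, proved in Sections 2 and 3, is the following.

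**Theorem 1.1.** Let $M$ be an irreducible convex manifold, $\alpha\in(0,1)$, $K\subseteq M$ compact and $D\subseteq M$ countable and dense. Let $S$ be the smallest nearly convex set with constant $\alpha$ containing $K\cup D$. Then

(a) $S=M$ if $K$ is thick;

(b) $\dim S=0$ if $K$ is not thick.

In particular, the only dense nearly convex subset of $M$ containing a thick set is $M$.

An *iterated mean* is a map $h:M^l\to M$ obtained from coordinate projections and constant maps by finitely many applications of $m$. Iterated means are smooth and closed under composition. The set $S$ in Theorem 1.1 is the union of the countably many compact sets $h(K^l)$, where $h$ has its constants in $D$. This already proves (b).

**Theorem 1.2.** Let $f$ be a proper nearly convex function on a convex manifold. If $N_f$ is irreducible and $f$ is bounded above on a thick set, then the conclusions of Lemma 1.2 hold. In particular, $f$ is convex on $N_f$.

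*Proof.* Let $f$ be bounded above on the thick set $K$. Replacing $K$ by $m(K,a)$ with $a\in N_f\cap\mathrm{dom}(f)$, we may assume by (1) that $K\subseteq N_f$. Apply Theorem 1.1 in $N_f$, with $D\subseteq\mathrm{dom}(f)$. By Baire's theorem some $h(K^l)$ has interior points in $N_f$. By near convexity $f$ is bounded above on this set, so Lemma 1.2 applies. $\square$

**Corollary 1.1.** Let $M$ be a convex manifold none of whose sectional curvatures vanishes. Let $S\subseteq M$ be a Borel nearly convex set not contained in a geodesic. Then either $\dim S=0$ or $\mathrm{ri}(\mathrm{cl}(S))\subseteq S$.

*Proof.* The totally geodesic submanifold $\mathrm{ri}(\mathrm{cl}(S))$ has dimension at least two. If $W$ were a nontrivial proper subspace invariant under its holonomy, a plane spanned by vectors from $W$ and $W^\perp$ would have curvature zero. So it is irreducible, and Theorem 1.2 applies to $\delta_S$ when $\dim S>0$. $\square$

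## 2 Approximation by Iterated Means

In Sections 2 and 3, $M$ is irreducible of dimension $n$, and $\alpha$ and $D$ are as in Theorem 1.1. Being contractible and irreducible, $M$ is not flat. Fix a point $p$ at which the curvature tensor $R$ is nonzero. By means of $\log_p$ we identify $M$ with a star-shaped open subset of $T_pM=\mathbb R^n$, and $p$ with $0$. Fix a closed ball $B\subseteq M$ centred at $0$.

In these coordinates the geodesic equation reads $\ddot\gamma=-\frac23R(\gamma,\dot\gamma)\dot\gamma+O(|\gamma|^2|\dot\gamma|^2)$. Solving it with prescribed endpoints gives
$$m(x,y)=\alpha x+(1-\alpha)y+\tfrac{\alpha(1-\alpha)}3R(x,y-x)(y-x)+O\big((|x|+|y|)^4\big).\tag{2}$$

A map is called *admissible* if it has the form $ch$, where $c>0$ and $h$ is an iterated mean with constants in $D$.

**Theorem 2.1.** Every polynomial map $(\mathbb R^n)^l\to\mathbb R^n$ is a limit of admissible maps in $C^2(B^l,\mathbb R^n)$.

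*Proof.* Let $\mathcal C$ be the closure of the set of admissible maps. It is a cone. Since $D$ is dense, it contains the iterated means with arbitrary constants.

*Addition.* The numbers $t\in[0,1]$ for which $x\mapsto tx$ is an iterated mean form a nearly convex set containing $0$ and $1$, so they are dense in $[0,1]$. Hence, for iterated means $k,h_1,\dots,h_r$ and numbers $c_i>0$, the smooth curve
$$t\mapsto k(tc_1h_1,\dots,tc_rh_r)\tag{3}$$
lies in $\mathcal C$ for small $t\ge0$. If $k(0)=0$, dividing by $t$ and passing to limits yields
$$dk(0)(\varphi_1,\dots,\varphi_r)\in\mathcal C\qquad\forall\varphi_1,\dots,\varphi_r\in\mathcal C.\tag{4}$$
With $k=m$ this shows that $\mathcal C$ is a convex cone. Thus
$$\mathcal A=\{A\in\mathbb R^{n\times n}:A\mathcal C\subseteq\mathcal C\}$$
is a closed convex cone, stable under multiplication.

*Subtraction.* Subdivide a piecewise geodesic loop at $0$ into geodesic pieces of length $O(1/J)$, with endpoints $x_0=0,x_1,\dots,x_J=0$. For large $J$ the points
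$$a_i=\exp_{x_{i-1}}\big((1-\alpha)^{-1}\log_{x_{i-1}}x_i\big)$$
are defined, and $m(x_{i-1},a_i)=x_i$. By the Jacobi equation, the differential of $m(\cdot,a_i)$ at $x_{i-1}$ is $\alpha(P_i+O(J^{-2}))$, where $P_i$ is parallel transport along the $i$th piece. The composition $k$ of these maps fixes $0$ and satisfies $dk(0)=\alpha^J(P+O(1/J))$, where $P$ is parallel transport around the loop. By (4), $P\in\mathcal A$.

Therefore $\mathcal A$ contains the closure $G\subseteq O(n)$ of the holonomy group. Since $G$ fixes no nonzero vector, $\int_GP\,dP=0$ for its Haar measure. For every open neighbourhood $U$ of the identity in $G$ we get
$$-\int_UP\,dP=\int_{G\setminus U}P\,dP\in\mathcal A.$$
Normalizing and shrinking $U$ gives $-\mathrm{Id}\in\mathcal A$. So $\mathcal C$ is a linear space and $\mathcal A$ is an algebra.

Consequently all derivatives of the curve (3) at $t=0$ belong to $\mathcal C$. Take $k=m$ and the third derivative. By (2), after passing to limits and changing variables,
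$$R(\varphi,\psi)\psi\in\mathcal C\qquad\forall\varphi,\psi\in\mathcal C.\tag{5}$$

*Linear maps.* With $\psi$ constant, (5) shows that $\mathcal A$ contains the symmetric operators $R(\cdot,v)v$. Together with $G$ they generate an irreducible unital algebra $\mathcal A_0$ that is stable under transposition. Its commutant is also stable under transposition, and the symmetric elements of the commutant are scalars.

Suppose that the commutant contains a nonzero skew-symmetric $\mathsf J$. We may normalize it so that $\mathsf J^2=-\mathrm{Id}$. As $\mathsf J$ commutes with $G$, it defines a Kähler structure. But
$$R(\mathsf Jv,v)v=\mathsf JR(v,v)v=0\qquad\forall v.$$
So all holomorphic sectional curvatures at $p$ vanish, which forces $R=0$ (Ref. 16, Chapter IX, Proposition 7.1). This is a contradiction. By the double commutant theorem, $\mathcal A_0=\mathcal A=\mathbb R^{n\times n}$.

*Multiplication.* It follows that $\mathcal C=V^n$ for a linear space $V$ of real functions containing the constants and all coordinates. Choose $v,w$ with $R(v,w)w\ne0$. For $a,b\in V$, formula (5) with $\varphi=av$ and $\psi=bw$ gives $ab^2\in V$. Replacing $b$ by $b+1$ gives $ab\in V$. Hence $V$ contains all polynomials. $\square$

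## 3 Hausdorff Dimension of Nearly Convex Sets

Let $S$ be as in Theorem 1.1, with $K$ thick. We prove successively that $S$ has positive dimension, dimension $n$ and positive measure.

For $a\in D$, the iterates of $m(\cdot,a)$ map $S$ into itself. They are diffeomorphisms onto open sets and converge locally uniformly to $a$. Since $S$ is $\sigma$-compact, its intersection with any ball centred at $0$ therefore has dimension $\dim S$. For the same reason $S\cap B$ contains a thick set. By Frostman's lemma there are $L\in\mathbb N$, $\kappa\in(0,1]$ and a probability measure $\mu$ with compact support in $(S\cap B)^L$ which gives mass $O(r^\kappa)$ to balls of radius $r$. Put $d=nL$ and $\Omega=B^L\subseteq\mathbb R^d$.

A *$j$-cube* is a half-open dyadic cube of side $2^{-j}$. A quantity is *negligible* if it is $O(2^{-cj})$ for some $c>0$ as $j\to\infty$. All constants may depend on the maps, measures and exponents fixed before $j$, but not on points, cubes or the parameter $a$ below. A sum of polynomially many negligible terms is thus negligible.

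**Lemma 3.1.** Let $F_i(w,a)$ be finitely many admissible maps on $B^l\times\Omega^q$. Let $\theta$ be a probability measure with compact support in $(S\cap B)^l$, and let $\sigma>0$. Suppose that for each large $j$, and each $a$ outside a set of negligible $\mu^q$-measure, there is an $i$ such that the image of $\theta$ under $F_i(\cdot,a)$ gives negligible mass to every union of at most $2^{\sigma j}$ $j$-cubes. Then $\dim S\ge\sigma$.

*Proof.* By the Borel–Cantelli lemma, some $a$ in the support of $\mu^q$ works for all large $j$. Write $F_i=c_ih_i$ and let $\nu_i$ be the image of $\theta$ under $h_i(\cdot,a)$. Let $\nu$ be the image of $\bigotimes_i\nu_i$ under the map $m(z_1,m(z_2,\dots))$. Its support lies in $S$.

On compact sets this map is uniformly bi-Lipschitz in each variable. So, for $0<\sigma'<\sigma$, Fubini's theorem shows that every union of at most $2^{\sigma'j}$ $j$-cubes has negligible $\nu$-mass. If $\dim S<\sigma'$, then for every $j_0$ one can cover $S$ using at most $2^{\sigma'j}$ $j$-cubes for each $j\ge j_0$. For large $j_0$ this contradicts $\nu(S)=1$. $\square$

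The measure $\mu$ may concentrate near hypersurfaces whose directions vary with the point and the scale. The next lemma overcomes this difficulty. A polynomial is *normalized* if the largest absolute value of its coefficients is $1$.

**Lemma 3.2.** For $q,k\in\mathbb N$ there is $\beta\in(0,\kappa]$ with the following property. For every $\varepsilon>0$ there are $\eta>0$, finitely many linear maps $\Lambda_i:(\mathbb R^d)^q\to\mathbb R^q$ and, for each $j$, Borel sets $Y_i\subseteq\Omega^q$, such that

(i) the complement of $\bigcup_iY_i$ has negligible $\mu^q$-measure;

(ii) if $\Psi:\Omega^q\to\mathbb R^q$ is bounded by $C_0$, the map $\Psi-\Lambda_i$ is $\eta$-Lipschitz, and $P$ is a normalized polynomial of degree at most $k$, then
$$\mu^q\{a\in Y_i:|P(\Psi(a))|\le r\}\le C2^{\varepsilon j}r^\beta\qquad\forall r\ge2^{-j}.$$

Here $C$ may depend on $C_0$, but not on $j,\Psi,P,r$.

*Proof.* Put $\gamma=\kappa/(4d)$ and choose $J\ge1$ with $2^{-J}\le\varepsilon$. Take a set $\mathcal E$ of $(d-1)J+1$ unit vectors in $\mathbb R^d$, any $d$ of which are independent. Choose $\eta_0>0$ such that $\max_{e\in\mathcal E'}|\langle v,e\rangle|\ge2\eta_0|v|$ for all $v$ and all $d$-element subsets $\mathcal E'\subseteq\mathcal E$. Call a closed set $Z$ *$(e,r)$-flat* if
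$$|\langle b-b',e\rangle|\le\eta_0|b-b'|+r\qquad\forall b,b'\in Z.$$
The intersection of $d$ such sets, with distinct $e\in\mathcal E$ and the same $r$, has diameter at most $r/\eta_0$.

Let $r_t=2^{-j/2^t}$. For each $e\in\mathcal E$ and $1\le t\le J$, remove $(e,r_t)$-flat sets from $\Omega$ one at a time, as long as one of them removes new mass exceeding $r_t^{2\gamma}$. At most $r_t^{-2\gamma}$ sets are used. Call their union $X_{e,t}$, and put $Y(e)=\Omega\setminus\bigcup_tX_{e,t}$.

A point in no $Y(e)$ lies, for some $t$, in $d$ of the sets $X_{e,t}$. Such points have mass $O(\sum_tr_t^{\kappa-2d\gamma})$, which is negligible. Moreover,
$$\mu(Y(e)\cap Z)\le2^{\varepsilon j}r^\gamma\quad\text{if $Z$ is $(e,r)$-flat and }r\ge2^{-j}.\tag{6}$$
Indeed, for $r_{t-1}\le r\le r_t$ the left side is at most $r_t^{2\gamma}\le r^\gamma$, and for $r\ge r_J$ the right side is at least $1$.

For $i=(e_1,\dots,e_q)\in\mathcal E^q$ define
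$$\Lambda_i(a_1,\dots,a_q)=(\langle a_1,e_1\rangle,\dots,\langle a_q,e_q\rangle),\qquad Y_i=Y(e_1)\times\dots\times Y(e_q),$$
and let $\eta=\eta_0/(3\sqrt q)$. Then (i) holds. We prove (ii) by induction on $k$, with exponents $\beta_k$ independent of $\varepsilon$. The case $k=0$ is trivial, and we may assume $r\le1$.

If all nonconstant coefficients of $P$ are sufficiently small in terms of $C_0$, then $|P\circ\Psi|\ge1/2$ and we are done. Otherwise, the induction hypothesis applied to a partial derivative of $P$ shows, for $r\le\sigma\le1$, that the part of $Y_i$ where $\max_l|\partial_lP(\Psi)|\le\sigma$ has mass $O(2^{\varepsilon j}\sigma^{\beta_{k-1}})$.

Cover the image under $\Psi$ of the remaining part by $O(\sigma^{-q})$ closed cubes whose side is a small multiple of $\sigma$. On each cube $Q$, some index $l$ satisfies
$$|\partial_lP|\ge\sigma/2,\qquad|\nabla P|\le3\sqrt q\,|\partial_lP|.$$
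Let $a,a'$ belong to $\{\Psi\in Q,\ |P\circ\Psi|\le r\}$ and differ only in the $l$th component. The mean value theorem gives
$$|\langle a_l-a_l',e_l\rangle|\le\eta_0|a_l-a_l'|+4r/\sigma.$$
By (6) and Fubini's theorem, the mass in (ii) is therefore
$$O\big(2^{\varepsilon j}(\sigma^{\beta_{k-1}}+\sigma^{-q}(r/\sigma)^\gamma)\big).$$
Taking $\sigma=r^{\gamma/(2q+2)}$ completes the induction. $\square$

The first application follows Kaufman's method (Ref. 20).

**Lemma 3.3.** One has $\dim S>0$.

*Proof.* Use Lemma 3.2 with $q=d$, $k=1$ and $\varepsilon=\beta/4$. By Theorem 2.1 there are admissible maps $F_i$ on $\Omega\times\Omega^d$ whose first components $F_i^1(x,a)$ are as close as we wish in $C^2$ to $\langle\Lambda_ia,x\rangle$. For fixed $x,x'\in\Omega$,
$$F_i^1(x,a)-F_i^1(x',a)=\langle\Psi(a),x-x'\rangle,\qquad\Psi(a)=\int_0^1\nabla_xF_i^1(x'+t(x-x'),a)\,dt,$$
and $\Psi-\Lambda_i$ is $\eta$-Lipschitz. If $|x-x'|\ge2^{-j/2}$, the $a\in Y_i$ for which $F_i(x,a)$ and $F_i(x',a)$ lie in the same $j$-cube thus have mass $O(2^{-\beta j/4})$. The other pairs $(x,x')$ have mass $O(2^{-\kappa j/2})$. Writing $\nu_{i,a}$ for the image of $\mu$ under $F_i(\cdot,a)$, we obtain
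$$\int_{Y_i}\sum_{j\text{-cubes }Q}\nu_{i,a}(Q)^2\,d\mu^d(a)=O(2^{-\beta j/4}).$$
So the sum is at most $2^{-\beta j/8}$ outside a part of $Y_i$ of negligible measure. By the Cauchy–Schwarz inequality, Lemma 3.1 applies with $\sigma=\beta/16$. $\square$

Let $\mathcal N_\rho(X)$ be the least number of balls of radius $\rho$ covering $X$. For $n$-dimensional subspaces $V,W\subseteq\mathbb R^{2n}$, let $\pi_V$ be the orthogonal projection onto $V$. Let $d_\angle(V,W)$ be the absolute value of the determinant formed from orthonormal bases of $V$ and $W$.

**Lemma 3.4.** (see Ref. 14, Theorem 1) Given $0<\sigma<2n$ and $\kappa'>0$, there is $\varepsilon>0$ such that the following holds for all small $\rho$. Let $X$ lie in the unit ball of $\mathbb R^{2n}$, and let $\omega$ be a probability measure on the $n$-dimensional subspaces. Assume that $\mathcal N_\rho(X)\ge\rho^{-\sigma+\varepsilon}$. Assume also that for all $r\ge\rho$, all balls $U$ of radius $r$ and all $W$,
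$$\mathcal N_\rho(X\cap U)\le\rho^{-\varepsilon}r^{\kappa'}\mathcal N_\rho(X),\qquad\omega\{V:d_\angle(V,W)\le r\}\le\rho^{-\varepsilon}r^{\kappa'}.$$
Then, for all $V$ outside a set of $\omega$-measure at most $\rho^\varepsilon$, every $X'\subseteq X$ with $\mathcal N_\rho(X')\ge\rho^\varepsilon\mathcal N_\rho(X)$ satisfies $\mathcal N_\rho(\pi_VX')\ge\rho^{-\sigma/2-\varepsilon}$.

We need a version for measures.

**Lemma 3.5.** For $\chi,\beta\in(0,1]$ there is $\varepsilon_0>0$ such that the following holds for every bounded set $\mathcal M$ of $n\times n$ matrices, all sufficiently small powers $\rho$ of $1/2$, and all $\sigma\in[\chi/4,2n-\chi/4]$. Let $\vartheta$ and $\omega$ be measures of mass at most $1$ on $[0,1)^{2n}$ and $\mathcal M$, respectively. Suppose that

(i) $\vartheta(Q)\le r^\chi$ for dyadic cubes $Q$ of side $r\in[\rho,1]$, and $\vartheta(Q)\le\rho^\sigma$ for those of side $\rho$;

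(ii) $\omega\{|P|\le r\}\le\rho^{-\varepsilon_0}r^\beta$ for all $r\ge\rho$ and all normalized polynomials $P$ of degree at most $n$.

Then, for all $A$ outside a set of $\omega$-measure at most $\rho^{\varepsilon_0}$, one has
$$\vartheta\{(x,y):x+Ay\in E\}\le\rho^{\varepsilon_0}$$
for every union $E$ of at most $\rho^{-\sigma/2-\varepsilon_0}$ dyadic cubes of side $\rho$.

*Proof.* Let $\varepsilon(\sigma')$ be given by Lemma 3.4 for $\sigma'$ and $\kappa'=\min\{\chi,\beta\}$. By compactness there are finitely many $\sigma'$ such that each $\sigma$ is within $\varepsilon(\sigma')/2$ of one of them. Take $\varepsilon_0\le1/10$ smaller than all the corresponding numbers $\varepsilon(\sigma')/10$. Given $\sigma$, fix such a $\sigma'$ and write $\varepsilon=\varepsilon(\sigma')$.

We may assume that $\omega$ has mass at least $\rho^{\varepsilon_0}$, and we normalize it. Let $V_A$ be the row space of the matrix $[\mathrm{Id}\ A]$. The maps $(x,y)\mapsto x+Ay$ and $\pi_{V_A}$ differ by an isomorphism of bounded distortion.

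By Laplace expansion, $d_\angle(V_A,W)$ is comparable to $|P_W(A)|$, where $P_W$ is a linear combination of the minors of $A$ of orders $0,\dots,n$. Its coefficients are the Plücker coordinates of $W$, up to sign, so their squares sum to $1$. Distinct minors have no monomial in common, hence $P_W$ is normalized up to a factor bounded above and below. By (ii), the event $d_\angle(V_A,W)\le r$ has probability $O(\rho^{-2\varepsilon_0}r^\beta)$.

Discard the cubes of side $\rho$ having $\vartheta$-mass below $\rho^{2n+1}$. Group the others into $O(\log(1/\rho))$ classes in which the masses agree within a factor $2$, and discard the classes of total mass below $\rho^{2\varepsilon_0}$. The set $X$ of centres of a remaining class has at least $\rho^{2\varepsilon_0-\sigma}$ points. The proportion of them in a ball of radius $r\ge\rho$ is $O(\rho^{-2\varepsilon_0}r^\chi)$. After a fixed rescaling, Lemma 3.4 applies to $X$ with $\sigma'$.

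Since $\sigma/2+\varepsilon_0<\sigma'/2+\varepsilon$, for nonexceptional $A$ the set $\{x+Ay\in E\}$ meets only a proportion $O(\rho^\varepsilon)$ of the cubes in the class. Summing over the classes and adding the discarded mass proves the assertion. $\square$

In the next proof we linearize on a suitable range of scales and apply the projection theorem there. This idea is taken from Shmerkin (Ref. 12).

**Lemma 3.6.** One has $\dim S=n$.

*Proof.* Suppose that $s=\dim S<n$. By Lemma 3.3, $s>0$.

*Choice of the data.* Put $\chi=\min\{s,n-s,1\}/2$ and choose $\tau>0$ with
$$(2n-\chi)(1-\tau-10n\tau/s)>n+s.\tag{7}$$
Take $\beta$ from Lemma 3.2 for $q=n^2$ and $k=n$, and then $\varepsilon_0$ from Lemma 3.5. Use Lemma 3.2 with $\varepsilon=\tau\varepsilon_0/2$, regarding $\Lambda_ia$ as an $n\times n$ matrix. Put
$$\Delta=\min\{n-s,\tau\varepsilon_0\}/2,\qquad\zeta=\min\{\chi\tau/4,\Delta/20\}.$$

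Fix $c_0$ so large that $c_0\mathrm{Id}+\Lambda_ia$ is invertible for all $i$ and all $a\in\Omega^q$. Choose admissible maps $F_i(x,y,a)$ on $B^2\times\Omega^q$ close in $C^2$ to
$$x+(c_0\mathrm{Id}+\Lambda_ia)y.$$
If they are close enough, they are uniformly bi-Lipschitz in $x$ and in $y$ separately. Moreover, $A_i=(\partial_xF_i)^{-1}\partial_yF_i$ is bounded, and $A_i(x,y,\cdot)-\Lambda_i$ is $\eta$-Lipschitz.

Let $x,y$ be independent random points with a common law, compactly supported in $S\cap B$, that gives mass $O(r^{s-\zeta})$ to balls of radius $r$. Put $w=(x,y)$. For a random point, a subscript $t$ denotes the $t$-cube containing it.

For discrete random variables, let $\iota(X|Y)$ be minus the binary logarithm of the conditional probability of the observed value of $X$, given the observed value of $Y$. It obeys the chain rule. By Markov's inequality, each of the following holds outside an event of probability at most $2^{-\zeta j}$:
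$$\iota(X|Y)\ge\iota(X|Y,Z)-\zeta j,\tag{8}$$
$$\iota(X|Y)\le\log_2H+\zeta j\quad\text{if, given $Y$, the variable $X$ has at most $H$ values.}\tag{9}$$
The random function $\phi(t)=\iota(w_t)=\iota(x_t)+\iota(y_t)$ is nonnegative and nondecreasing, and $\phi(t)\ge2(s-\zeta)t-O(1)$.

*Choice of the scales.* Let $T=\lfloor\tau j\rfloor$. We claim that, outside a negligible event, either $\phi(j)>(n+s)j$ or there are integers $u,v$ with
$$T\le v-u\le2T,\qquad v\le\min\{2u,j\},\tag{10}$$
$$\phi(t)-\phi(u)\ge\chi(t-u)\ \ (u\le t\le v),\qquad\phi(v)-\phi(u)\le(2n-\chi/4)(v-u).\tag{11}$$
By (9) we may assume that $\phi(2T)\le5nT$, and that $\phi(t')-\phi(t)\le2n(t'-t)+\chi T/2$ for $0\le t\le t'\le j$. Let $t_0$ minimize $\phi(t)-\chi t$ over the integers in $[2T,j]$. Then $(s-\chi)t_0\le5nT$ for large $j$, so $t_0\le10nT/s$. Put $t_l=t_0+lT$. If $\phi(j)\le(n+s)j$, then by (7) there is a first $l\ge0$ with
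$$t_{l+1}\le j,\qquad\phi(t_{l+1})-\phi(t_l)\le(2n-\chi)T.$$
Take $v=t_{l+1}$. If $l=0$, take $u=t_0$. Otherwise let $u$ minimize $\phi(t)-\chi t$ on $[t_{l-1},v]$. Since $\phi(t_l)-\phi(t_{l-1})>2\chi T$, we then have $u<t_l$, and so $\phi(v)-\phi(u)\le2n(v-u)-\chi T/2$. In both cases (10) and (11) follow.

*Choice of the parameter.* Fix $i$. For $u,v$ satisfying (10) and an integer $k$, let $W_{u,v,k}$ be the event that (11) holds and $\lfloor\phi(v)-\phi(u)\rfloor=k$. Only $O(j^3)$ of these events are nonempty.

For such an event and a $u$-cube $Q$ of positive probability, take the conditional law of $w$ given $w\in Q$. Restrict it to $W_{u,v,k}$ without renormalizing, and rescale $Q$ to the unit cube. The resulting measure $\vartheta$ satisfies Lemma 3.5 (i) with $\rho=2^{u-v}$ and $\sigma=k/(v-u)$. Fix $w_Q=(x_Q,y_Q)\in Q\cap B^2$. By Lemma 3.2 and the choice of $\varepsilon$, the image $\omega$ of $\mu^q|_{Y_i}$ under $A_i(w_Q,\cdot)$ satisfies Lemma 3.5 (ii) for large $j$.

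Call $Q$ *bad* for $a$ and $(u,v,k)$ if the conclusion of Lemma 3.5 fails for $A_i(w_Q,a)$. By Fubini's theorem and Markov's inequality, for all $a\in Y_i$ outside a set of negligible measure, the bad cubes have negligible total probability for every triple. Fix such an $a$ and put $z=F_i(x,y,a)$.

*The gain.* The following inequalities hold for all $0\le u\le v\le j$ outside a negligible event. Given $z_u$ and $y_j$, the cube $x_u$ has boundedly many values. By (8), (9) and independence,
$$\iota(z_u)\ge\iota(z_u|y_j)-\zeta j\ge\iota(x_u)-2\zeta j-O(1).$$
Given $x_v$ and $y_j$, the cube $z_v$ has boundedly many values, so in the same way
$$\iota(z_j|z_v)\ge\iota(z_j|x_v,y_j)-2\zeta j-O(1)\ge\iota(x_j|x_v)-3\zeta j-O(1).$$
Exchanging $x$ and $y$ and averaging, we get
$$\iota(z_u)\ge\tfrac12\phi(u)-2\zeta j-O(1),\qquad\iota(z_j|z_v)\ge\tfrac12(\phi(j)-\phi(v))-3\zeta j-O(1).\tag{12}$$
Since $z_u$ has boundedly many values given $w_u$, we also have
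$$\iota(z_v|z_u)\ge\iota(z_v|w_u)-2\zeta j-O(1).\tag{13}$$

Now let $Q$ be a $u$-cube that is not bad for $(u,v,k)$. As $v\le2u$, Taylor's formula gives, for $w\in Q\cap B^2$,
$$z=F_i(w_Q,a)+\partial_xF_i(w_Q,a)\big(x-x_Q+A_i(w_Q,a)(y-y_Q)\big)+O(2^{-v}).$$
Given $w\in Q$, at most $\rho^{-\sigma/2-\varepsilon_0/2}$ values of $z_v$ have conditional probability above $\rho^{\sigma/2+\varepsilon_0/2}$. After rescaling, each of them confines $x+A_i(w_Q,a)y$ to boundedly many cubes of side $\rho$. Lemma 3.5 therefore shows that, on $W_{u,v,k}$ and outside a negligible event,
$$\iota(z_v|w_u)\ge k/2+\varepsilon_0T/2.$$

Combine this with (12), (13) and $\iota(z_j)=\iota(z_u)+\iota(z_v|z_u)+\iota(z_j|z_v)$. Whenever (10) and (11) hold, we find
$$\iota(z_j)\ge\tfrac12\phi(j)+\tfrac12\varepsilon_0T-7\zeta j-O(1)\ge(s+\Delta-8\zeta)j-O(1).$$
If instead $\phi(j)>(n+s)j$, the same final bound follows from (12) with $u=j$. Thus $\iota(z_j)\ge(s+\Delta/2)j$ outside a negligible event. So $z$ falls with negligible probability in any union of at most $2^{(s+\Delta/4)j}$ $j$-cubes. Lemma 3.1 yields $\dim S\ge s+\Delta/4$, a contradiction. $\square$

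To pass from dimension to measure we use the transversality method of Peres and Schlag (Ref. 21).

**Lemma 3.7.** The set $S$ has positive Lebesgue measure.

*Proof.* Regard $A\in B^n$ as a matrix with columns in $B$, and choose an admissible map $F(x,y,A)$ close in $C^2$ to $x+Ay$. By Lemma 3.6 there is a probability measure $\theta$, compactly supported in $(S\cap B)^2$, which gives mass $O(r^{3n/2})$ to balls of radius $r$. Let $\nu_A$ be its image under $F(\cdot,A)$.

Take smooth functions $\psi,\psi_1\ge0$ as follows. The function $\psi$ is supported in $\{1/2\le|\xi|\le4\}$ and equals $1$ on $\{1\le|\xi|\le2\}$. The function $\psi_1$ is supported in the interior of $B^n$ and equals $1$ on $(\frac12B)^n$. For $\lambda\ge1$ put
$$G_\lambda(A)=\int\psi(\xi/\lambda)|\widehat{\nu_A}(\xi)|^2\,d\xi.$$

For distinct $w,w'\in B^2$ consider the phase
$$\Phi(\xi,A)=\langle\xi,F(w,A)-F(w',A)\rangle/|w-w'|.$$
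Its derivatives of each order are bounded uniformly in $w,w'$ on the support of $\psi\psi_1$. It is $C^1$-close to $\langle\xi,u+Av\rangle$, where $(u,v)=(w-w')/|w-w'|$. The gradients of the latter function in $\xi$ and in $A$ have norms $|u+Av|$ and $|\xi||v|$, which cannot both be small. So $|\nabla\Phi|$ is bounded below if $F$ was chosen close enough. Repeated integration by parts in $(\xi,A)$ gives
$$\int\psi_1G_\lambda\,dA\le C\lambda^n\iint(1+\lambda|w-w'|)^{-2n}\,d\theta(w)\,d\theta(w')=O(\lambda^{-n/2})=O(\lambda^{-1}).$$

Let $Z_\lambda=\{A\in(\frac14B)^n:G_\lambda(A)>\lambda^{-1/2}\}$ and $r=\lambda^{-n-2}$. Since $|\nabla G_\lambda|=O(\lambda^{n+1})$, for large $\lambda$ we have $G_\lambda\ge\lambda^{-1/2}/2$ on the $r$-neighbourhood of $Z_\lambda$. This neighbourhood thus has volume $O(\lambda^{-1/2})$, whence
$$\mathcal N_r(Z_\lambda)=O\big(r^{-n^2+1/(2n+4)}\big).$$
The matrices lying in infinitely many $Z_{2^j}$ therefore form a set of dimension less than $n^2$. But $(S\cap\frac14B)^n$ has dimension $n^2$, so it contains an $A$ with $\sum_jG_{2^j}(A)<\infty$. Then $\nu_A$ has a density in $L^2$, and it is supported in a dilate of $S$. $\square$

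*Proof of Theorem 1.1 (a).* We conclude with Steinhaus's argument. Let $x_0$ be a density point of $S$. For $x,z$ near $x_0$, the equation $m(x,y)=z$ has a smooth solution $y=\varrho_z(x)$. Each $\varrho_z$ is a diffeomorphism near $x_0$, and $\varrho_{x_0}(x_0)=x_0$.

Let $U$ be a small ball around $x_0$. Diffeomorphisms preserve density points, so the measure of $U\cap S\cap\varrho_z^{-1}(S)$ is positive for $z=x_0$. It is continuous in $z$, as one sees by approximating the characteristic function of $S$ locally in $L^1$ by continuous functions. Hence $m(S\times S)\subseteq S$ contains a neighbourhood of $x_0$. Since $S$ is dense, Lemma 1.2 applied to $\delta_S$ gives $S=M$. $\square$

## 4 Fenchel Duality on Irreducible Manifolds

We use conjugates with a variable base point, as introduced for Hadamard manifolds in Ref. 22. For $p\in M$ and $u\in T_pM$ let
$$f^*(p,u)=\sup_{x\in M}\{\langle u,\log_px\rangle-f(x)\},\qquad g^*(p,u)=\inf_{x\in M}\,[\langle u,\log_px\rangle-g(x)].$$
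In Euclidean space $g^*(p,u)-f^*(p,u)$ does not depend on $p$ and is the classical dual objective. We need a fact on tangent cones (cf. Ref. 18).

**Lemma 4.1.** Let $E$ be a nonempty geodesically convex embedded submanifold of a convex manifold. Let $p$ be a point with $\gamma_{px}(t)\in E$ for all $x\in E$ and $t\in(0,1]$. Then the cone $\Gamma=\{t\log_px:t>0,\ x\in E\}$ is convex and open in its linear span.

*Proof.* Work in normal coordinates at $p=0$. For $x,y\in E$ we have $\log_xy\in T_xE$. Let $x\to0$ along a sequence for which $T_xE$ converges to a subspace $V$. Then $E\subseteq V$. The dimensions agree, so $E$ and $\Gamma$ are open in $V$.

Let $v,w\in\Gamma$ and $0<\lambda<1$. For small $t>0$, the maps $w'\mapsto t^{-1}\gamma_{tv,tw'}(\lambda)$ send a fixed neighbourhood of $w$ in $V$ into $\Gamma$. They converge in $C^1$ to $w'\mapsto(1-\lambda)v+\lambda w'$. So their images contain $(1-\lambda)v+\lambda w$ for small $t$. $\square$

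**Theorem 4.1.** Let $f$ be proper nearly convex and $g$ proper nearly concave on a convex manifold $M$, with possibly different constants. Assume that

(i) $N_f\cap N_g\ne\emptyset$,

(ii) $N_f$ is irreducible and $f$ is bounded above on a thick set,

(iii) $N_g$ is irreducible and $g$ is bounded below on a thick set.

Then
$$\inf_{x\in M}[f(x)-g(x)]=\inf_{x\in M}[\bar f(x)-\bar g(x)].\tag{14}$$
If the infimum on the right is attained, which is the case when one of the domains is relatively compact, then
$$\inf_{x\in M}[f(x)-g(x)]=\max_{(p,u)\in TM}\{g^*(p,u)-f^*(p,u)\}.\tag{15}$$

*Proof.* Theorem 1.2 applies to $f$ and $-g$. Fix $y\in N_f\cap N_g$. For $x\in\mathrm{dom}(\bar f)\cap\mathrm{dom}(\bar g)$ and $0<t\le1$, the point $x_t=\gamma_{xy}(t)$ lies in $N_f\cap N_g$ by (1). Hence
$$(f-g)(x_t)=(\bar f-\bar g)(x_t)\le(1-t)(\bar f-\bar g)(x)+t(\bar f-\bar g)(y).$$
Letting $t\to0$ proves (14), the opposite inequality being obvious.

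Let $p$ minimize $\bar f-\bar g$. In the convex manifold $M\times\mathbb R$ consider the disjoint sets
$$E_f=\{(x,r):x\in N_f,\ r>f(x)-\bar f(p)\},\qquad E_g=\{(x,r):x\in N_g,\ r<g(x)-\bar g(p)\}.$$
Both satisfy the hypotheses of Lemma 4.1 at $(p,0)$. Their cones $\Gamma_f$ and $\Gamma_g$ are disjoint, because both sets are stable under contraction towards this point. By Theorems 11.3 and 11.7 in Ref. 23, there is a linear form $\ell(v,r)=cr-\langle u,v\rangle$ that is nonnegative on $\Gamma_f$, nonpositive on $\Gamma_g$, and not identically zero on their union.

Clearly $c\ge0$. If $c=0$, then $\ell$ vanishes at the points of both cones lying over $\log_py$. By relative openness it then vanishes on both cones, which is excluded. So we may take $c=1$, and
$$f(x)\ge\bar f(p)+\langle u,\log_px\rangle\ \ (x\in N_f),\qquad g(x)\le\bar g(p)+\langle u,\log_px\rangle\ \ (x\in N_g).$$
Approaching $x$ along $\gamma_{xy}$ as above extends these inequalities to the respective domains. Thus $g^*(p,u)-f^*(p,u)\ge\bar f(p)-\bar g(p)$. Since every dual value is at most $\inf(f-g)$, formula (15) follows from (14). $\square$

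**Remark 4.1.** No measurability is assumed in Theorem 4.1. If $f$ and $g$ are Borel and no sectional curvature of $M$ vanishes, then (ii) and (iii) hold as soon as each domain has positive dimension and is not contained in a geodesic.

**Remark 4.2.** The proof uses only the conclusions of Lemma 1.2. Either of (ii) and (iii) may therefore be replaced by the hypothesis of that lemma, which is the counterpart of the interiority assumption in Ref. 3.

The last example shows that neither requirement in (ii) can be dropped, even when $g$ is concave.

**Example 4.1.** Let $S\ne M$ be dense and nearly convex, let $z\notin S$, and put $f=\delta_S$ and $g=-\delta_{\{z\}}$. Condition (i) holds, but the two sides of (14) are $+\infty$ and $0$.

If a compact set $K$ is not thick, Theorem 1.1 (b) provides such an $S$ containing $K$.

If $M$ is a Hadamard manifold of positive dimension that is not irreducible, there is such an $S$ which is Borel and has positive dimension. For $M=\mathbb R$ this is Example 1.1. Otherwise de Rham's theorem gives $M=M_1\times M_2$ with both factors of positive dimension. One takes $S=M_1\times S_2$, where $S_2$ is the nearly convex hull of a countable dense subset of $M_2$. Hence the last assertion of Theorem 1.1 characterizes irreducibility among Hadamard manifolds of positive dimension.
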